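# What the CO₂ Airborne Fraction Reveals about the Carbon Sinks: Optimal Rates for Attribution, Estimation and Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trend in the airborne fraction of CO₂ emissions is often read as evidence that the land and ocean sinks are changing. A carbon cycle that never changes also produces trends, because it remembers past emissions. We determine how well the two explanations can be separated from $T$ yearly observations. The carbon cycle is an unknown linear network with any number of reservoirs and circulation loops of length at most $L$. If emissions grow linearly, the minimax error for the weakening of the sinks is $(\log T)^{-2/L+o(1)}$, although the airborne fraction itself can be estimated with error $T^{-3/2+o(1)}$. If emissions follow a random walk with drift, the minimax error is of order $\sqrt{\log T}/T$. We find its exact constant, which does not depend on the drift. A break in the emissions trend, such as an abrupt turn towards net zero, lowers the order to $(\log T/T)^{3/2}$. We also obtain efficiency bounds for the time-varying airborne fraction and the optimal exponent for forecasting it. One ridge regression attains all of these bounds, and its standard errors are valid in finite samples, also when emissions pass through zero.

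---

The *airborne fraction* (AF) compares the yearly growth of atmospheric CO₂, $G_t$, with anthropogenic emissions, $E_t$. Much of the interest in it comes from the hope that it will show whether the carbon sinks are weakening. The evidence is contested. Canadell et al. (2007) reported an increase, Knorr (2009) found no significant trend, and Vera-Valdés (2026) again finds an increase. The interpretation is contested too. A linear carbon cycle has a constant AF under sustained exponential emissions (Raupach, 2013), but along other paths its AF moves by itself. Gloor et al. (2010) therefore asked what the AF can tell us about feedbacks at all. They and Raupach et al. (2014) studied the question within particular carbon-cycle models.

Bennedsen, Hillebrand and Koopman (2024) gave the AF a statistical theory. They model emissions as a random walk with drift and assume $G_t=\alpha E_t+u_t$. Least squares then estimates $\alpha$ at rate $T^{3/2}$ with a Gaussian limit, and the random walk is negligible next to the drift. Their equation describes sinks without memory. For net-zero scenarios they let $\alpha$ vary and apply a Kalman smoother, without deriving a convergence rate. This leaves open how precisely a change in the sinks can be measured when their memory is unknown.

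We solve this problem for linear carbon cycles, with the weakening represented by a linear trend in the AF. The main result is Theorem S1. It shows that the roles of drift and random walk are reversed. The drift alone gives only a logarithmic rate, and to first order all the information comes from the random walk. A break in the trend is more informative than either.

We then show that the AF is much easier to estimate than to explain (Theorem S2). Within the sample, the rate $T^{3/2}$ survives up to a logarithmic factor, which we determine. Beyond the sample, the exponent falls with the horizon according to an arcsine formula.

The proofs draw on the estimation of analytic functions (Golubev et al., 1996; Ibragimov, 1998). The closest mathematical work is that of Brown and Grabovsky (2024) on deterministic extrapolation of completely monotone functions, which corresponds to $L=2$. The arcsine exponent for that case is theirs, as is an endpoint constant for a Hardy-space ball that matches ours. We know of no earlier counterpart of Theorem S1. Its proof needs two further results. Proposition S2 constructs actual reservoir networks with prescribed responses, and Proposition S8 controls the interaction of unknown fast reservoirs with irregular emissions.

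## Atmospheric changes, emissions, and the memory of the carbon cycle

A *linear carbon cycle* is a finite, irreducible network of reservoirs, one of which is the atmosphere. Carbon moves from reservoir $i$ to reservoir $j$ at a constant rate $k_{ij}\ge0$. The *impulse response* $h(t)$ is the share of an atmospheric pulse that is in the atmosphere $t$ years later.

Fix an integer $L\geq 2$. Let $\mathcal H_L$ contain the impulse responses of all networks whose equilibrium flux is a sum of flows around directed loops of at most $L$ reservoirs, and their pointwise limits on $(0,\infty)$. Balanced two-way exchange, as in a diffusive ocean, has $L=2$. A loop through atmosphere, vegetation, litter and soil has length four. The number of reservoirs and their time scales are unrestricted.

Our model is

$$G_t=\int_0^t h(t-s)\,dE(s)+\delta\,\frac tT\,E_t+u_t,\qquad t=1,\dots,T,\tag{1}$$

with $h\in\mathcal H_L$ and $|\delta|\le1$ unknown. The path $E(\cdot)$ is Lipschitz, with $E(0)=0$ and $E(t)=E_t$. Unless stated otherwise it interpolates the yearly values linearly. The integral is then exactly the yearly change in atmospheric carbon when each year's emissions are spread evenly over the year.

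The parameter $\delta$ is the *weakening*: the rise in the AF over the sample that a fixed linear carbon cycle does not explain. Taking $h\equiv\alpha$ gives the usual trend model for the AF. Setting also $\delta=0$ gives the model of Bennedsen et al. (2024).

For a target $\ell$, let $\mathcal R_T(\ell)$ be the smallest worst-case root mean squared error among all estimators. It is computed conditionally on emissions, with $u_t$ independent $N(0,\sigma^2)$. We treat $\sigma$ and $L$ as known.

## A regression-based estimator for an unknown carbon cycle

For $r>0$ and $j=0,1,\dots$, define

$$\varphi(r)=\frac{r^{L/2}-1}{r^{L/2}+1},\qquad \phi_j=\tfrac12(1-\varphi^2)^{1/2}\{3-\log(1-\varphi^2)\}\,\varphi^j .\tag{2}$$

Form the regressors $X_{j,t}=\int_0^t\phi_j((t-s)/T)\,dE(s)$ and $Z_t=(t/T)E_t$. The estimator minimizes

$$\sum_{t=1}^T\Big(G_t-\delta Z_t-\sum_j\beta_jX_{j,t}\Big)^2+\frac{\sigma^2}{2}\Big(\delta^2+\sum_j\beta_j^2\Big),\tag{3}$$

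and sets $\hat h(t)=\sum_j\hat\beta_j\phi_j(t/T)$. The series $\sum_j\phi_j(r)\phi_j(r')$ is geometric, so (3) reduces to a $T\times T$ linear system. This is a kernel method for impulse responses of the kind studied by Pillonetto and De Nicolao (2010), with a kernel suited to $\mathcal H_L$.

### Statistical properties of the estimator

Let $X$ collect all regressors, including $Z$. For a bounded linear target $\ell$ of $(\delta,\beta)$, put

$$\mathrm{SE}(\ell)^2=\ell'\Sigma\ell,\qquad \Sigma=(\sigma^{-2}X'X+\tfrac12I)^{-1}.$$

By Proposition S3, $\mathrm{SE}(\ell)$ bounds the root mean squared error, including bias, for every $T$ and every emissions path. With Gaussian errors, $\hat\ell\pm2.21\,\mathrm{SE}(\ell)$ has coverage of at least 95%. The fitted values have average mean squared error $O(\log^2T/T)$ along any polynomially bounded sequence of emissions. None of this requires $E_t\neq0$.

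The Gaussian limits below also hold for non-Gaussian, serially correlated errors, with $\sigma^2$ the long-run variance (Proposition S4).

## Estimating the weakening of the sinks

Theorem S1 distinguishes three kinds of emissions. If $E_t=bt$, then

$$\mathcal R_T(\delta)=(\log T)^{-2/L+o(1)}.\tag{4}$$

A regression that assumes constant $h$ reports a standard error of order $T^{-3/2}$ here. The gap arises because slow reservoirs can imitate the term $\delta Z_t$ almost perfectly. No polynomial rate is available for any trend built from finitely many powers and exponentials of $t/T$ either. This includes exponential growth started from equilibrium.

Suppose next that emissions follow a random walk with drift $b>0$ and innovation variance $\sigma_x^2$. Then

$$\frac{T}{\sqrt{\log T}}\,(\hat\delta-\delta)\ \overset{d}{\to}\ N\Big(0,\ \frac{3L}{2I_L}\,\frac{\sigma^2}{\sigma_x^2}\Big),\qquad I_L=\int_0^1r^3\sqrt{1-r^L}\,dr,\tag{5}$$

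and no estimator has a smaller asymptotic worst-case mean squared error. The factor $3L/(2I_L)$ is $45/2$ for $L=2$ and $36$ for $L=4$. The drift does not appear. A fixed carbon cycle can reproduce the response of weakening sinks to the trend, but it cannot at the same time reproduce their growing response to fluctuations.

Finally, suppose that the trend is piecewise linear and changes slope inside the sample. It may pass through zero. Then

$$\mathcal R_T(\delta)\asymp(\log T/T)^{3/2}.\tag{6}$$

An abrupt turn in emissions thus restores the rate $T^{3/2}$ up to a logarithmic factor.

## Estimating the airborne fraction within and beyond the sample

Write the emissions trend as $Te(t/T)$, with $e$ piecewise linear. Its values after $t=T$ specify a scenario. In year $cT$, this trend causes atmospheric growth $T\mu(c)$ in the linear cycle, where

$$\mu(c)=\int_0^ch(T(c-r))\,de(r),\qquad \alpha(c)=\frac{\mu(c)}{e(c)}.\tag{7}$$

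We state results for $\mu(c)$. Dividing by $e(c)$ gives the AF $\alpha(c)$. At net zero the AF is undefined, while $-T\mu(c)$ is the continuing drawdown of atmospheric carbon.

Let $\delta=0$, and suppose there is no break in the sample. For $0<c\le1$, Theorem S2 gives a Gaussian limit with the efficient variance $\sigma^2V_T(c)/T^3$, where

$$V_T(c)=\frac{3L\log T}{2\pi^2c\sqrt{1-c^L}}\quad(c<1),\qquad V_T(1)=\frac{9L\log^2T}{4\pi^2}.\tag{8}$$

With breaks the orders are the same, also at a net-zero date. For future dates $c>1$,

$$\mathcal R_T(\mu(c))=T^{-\frac32\gamma(c)+o(1)},\qquad \gamma(c)=\frac2\pi\arcsin(c^{-L/2}).\tag{9}$$

With $L=2$, a forecast one sample length ahead therefore has error $T^{-1/2+o(1)}$.

If $\delta$ is unknown, the total AF is $\alpha(c)+\delta c$. Wherever it is defined within the sample, it can still be estimated with error $T^{-3/2+o(1)}$ in each of the settings (4)–(6).

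## Discussion

Table 1 collects the results. Establishing a trend in the AF and attributing it to the sinks are different statistical problems. The difficulty of the second depends on the irregularity of emissions.

*Table 1: Order of the minimax root mean squared error.*

| Target | Linear trend | Random walk with drift | Broken trend |
|---|---|---|---|
| Weakening $\delta$ | $(\log T)^{-2/L+o(1)}$ | $\sqrt{\log T}/T$ | $(\log T/T)^{3/2}$ |
| Past $\mu(c)$, $\delta=0$ | $\sqrt{\log T}/T^{3/2}$ | same | same |
| Present $\mu(1)$, $\delta=0$ | $\log T/T^{3/2}$ | same | same |
| Future $\mu(c)$, $\delta=0$ | $T^{-3\gamma(c)/2+o(1)}$ | same | same |

Some restriction on the network is needed for these conclusions. As $L$ grows, the constants in (5) and (8) diverge and the exponent in (9) tends to zero.

The lower bounds concern the worst case and leave room for one-sided evidence. For example, when $L=2$ the response $h$ is non-increasing, so under linear emissions a rising AF implies $\delta>0$. Outside measurements of the reservoirs could also narrow the class $\mathcal H_L$.

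The analysis has three main limitations. First, the departure from a fixed linear cycle has the specific form in (1), and we do not model its physical cause. Second, emissions are exogenous and observed without error. This matters most for (5), which relies on their fluctuations; Vera-Valdés and Grivas (2024) treat measurement error for a constant AF. Third, the asymptotic approximations involve logarithms and may be inaccurate for six decades of data. We report no empirical estimates, and applications should use the finite-sample quantity $\mathrm{SE}(\ell)$.

## References

Bennedsen, M., E. Hillebrand, and S. J. Koopman (2024). A regression-based approach to the CO₂ airborne fraction. *Nature Communications* 15, 8507. arXiv:2311.01053.

Brown, H. J. and Y. Grabovsky (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Canadell, J. G. et al. (2007). Contributions to accelerating atmospheric CO₂ growth from economic activity, carbon intensity, and efficiency of natural sinks. *PNAS* 104, 18866–18870.

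Dmitriev, N. and E. Dynkin (1946). On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* 10, 167–184.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Gloor, M., J. L. Sarmiento, and N. Gruber (2010). What can be learned about carbon cycle climate feedbacks from the CO₂ airborne fraction? *Atmospheric Chemistry and Physics* 10, 7739–7751.

Golubev, Y. K., B. Y. Levit, and A. B. Tsybakov (1996). Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli* 2, 167–181.

Hazan, E., K. Singh, and C. Zhang (2017). Learning linear dynamical systems via spectral filtering. *Advances in Neural Information Processing Systems* 30.

Ibragimov, I. A. (1998). On estimation of analytic functions. *Studia Sci. Math. Hungar.* 34, 191–210.

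Ibragimov, I. A. and R. Z. Has'minskii (1984). On the nonparametric estimation of a value of a linear functional in the Gaussian white noise. *Teor. Veroyatnost. i Primenen.* 29, 19–32.

Kingman, J. F. C. (1972). *Regenerative Phenomena*. Wiley.

Knorr, W. (2009). Is the airborne fraction of anthropogenic CO₂ emissions increasing? *Geophysical Research Letters* 36, L21710.

Komlós, J., P. Major, and G. Tusnády (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 34, 33–58.

Ohga, N., S. Ito, and A. Kolchinsky (2023). Thermodynamic bound on the asymmetry of cross-correlations. arXiv:2303.13116.

Pillonetto, G. and G. De Nicolao (2010). A new kernel-based approach for linear system identification. *Automatica* 46, 81–93.

Raupach, M. R. (2013). The exponential eigenmodes of the carbon-climate system, and their implications for ratios of responses to forcings. *Earth System Dynamics* 4, 31–49.

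Raupach, M. R. et al. (2014). The declining uptake rate of atmospheric CO₂ by land and ocean sinks. *Biogeosciences* 11, 3453–3475.

Vera-Valdés, J. E. (2026). Leveraging multi-model land-use emissions reveals a rising airborne fraction of atmospheric CO₂ over the past six decades. arXiv:2605.30242.

Vera-Valdés, J. E. and C. Grivas (2024). Robust estimation of carbon dioxide airborne fraction under measurement errors. arXiv:2411.07836.

---

# Supplementary Information

Write $S_\theta=\{z\ne0:|\arg z|<\theta\}$ and $S=S_{\pi/L}$. Analytic functions on sectors are taken to be real on $(0,\infty)$. The Euclidean norm is $\|\cdot\|$, and the norm of $L^2[0,1]$ is $\|\cdot\|_2$. Constants $C$ do not depend on $T$, $h$ or $\delta$.

## S1 The class of linear carbon cycles

Rescaling time preserves $\mathcal H_L$. By Fatou's lemma, including pointwise limits in the class does not change any minimax risk.

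The first proposition is a form of a known sector bound for Markov generators (Dmitriev and Dynkin, 1946; Ohga et al., 2023).

**Proposition S1.** *Every $h\in\mathcal H_L$ extends analytically to $S$, with $|h|\le1$.*

*Proof.* Let $w_i$ be the equilibrium stocks and $(\mathcal Qf)_i=\sum_jk_{ij}(f_j-f_i)$. In $L^2(w)$,

$$-\langle\mathcal Qf,f\rangle=\sum_{i,j}w_ik_{ij}(f_i-f_j)\bar f_i.$$

By the discrete Fourier transform, a loop of length $l\le L$ contributes a non-negative combination of the numbers $1-e^{2\pi ik/l}$. These lie in the cone $|\arg z|\le\pi/2-\pi/L$. Hence $\operatorname{Re}\langle z\mathcal Qf,f\rangle\le0$ for $z\in S$, and $e^{z\mathcal Q}$ is a contraction. Its diagonal entry $h(z)$ has modulus at most one. Montel's theorem extends the result to pointwise limits. ∎

The lower bounds rest on the following converse.

**Proposition S2.** *Let $\pi/L<\theta<\pi$. There are $h_0\in\mathcal H_L$ and $c_\theta>0$ such that $h_0+g\in\mathcal H_L$ whenever $g$ is analytic on $S_\theta$ and $|g(z)|\le c_\theta\min(|z|,|z|^{-1})^{1/4}$.*

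*Proof.* Fix $\theta'\in(\pi/L,\theta)$. In this proof a hat denotes the Laplace transform.

*Step 1: a family of networks.* We attach modules of two types to the atmosphere. Type 1 is a single reservoir that returns carbon at rate 1. Type 2 is a ring of $L$ reservoirs, each passing carbon to the next at rate 1. One reservoir of the ring receives carbon from the atmosphere and returns it at a small rate $a>0$. When $L=2$, we let both types be type 1.

The share of a pulse entering a module that has not yet left it has Laplace transform

$$\kappa_1(s)=\frac1{1+s},\qquad \kappa_2(s)=\frac{1+u+\dots+u^{L-1}}{u^L+au^{L-1}-1}\quad(u=1+s,\ L\ge3).$$

Give module $m$ the type $i_m$, multiply its rates by $\lambda_m>0$, and feed it from the atmosphere at rate $w_m\lambda_m>0$. The equilibrium flux consists of loops of lengths 2 and $L$. Conservation of mass gives the renewal identity (cf. Kingman, 1972)

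$$s\hat h(s)=\frac1{1+k(s)},\qquad k(s)=\sum_mw_m\kappa_{i_m}(s/\lambda_m).\tag{S1}$$

*Step 2: the transforms of the modules.* Put $K_i(v)=e^{v/8}\kappa_i(e^v)$, a positive integrable function. For $L\ge3$ and small $a$, we have $\kappa_2(s)=\sum_jd_j/(s+\xi_j)$, with distinct $\xi_j$ that tend to $1-e^{2\pi ij/L}$ as $a\to0$. Every $d_j$ is nonzero, since the numerator and denominator of $\kappa_2$ have no common root. The number $\xi_0$ is real and positive. Exactly one conjugate pair maximizes $|\arg\xi_j|$, and this maximum $\theta_a$ tends to $\pi/2-\pi/L$.

The Fourier transform of $K_2$ is

$$\mathcal FK_2(\nu)=\frac{\pi}{\sin\pi z}\sum_jd_j\xi_j^{\,z-1},\qquad z=\tfrac18-i\nu.$$

One term dominates as $\nu\to\infty$, and its conjugate dominates as $\nu\to-\infty$. Fix $a$ so small that $\pi-\theta_a<\pi/2+\theta'$. Then, for some $\nu_0$,

$$|\mathcal FK_2(\nu)|\ge C^{-1}e^{-(\pi-\theta_a)|\nu|},\qquad |\nu|\ge\nu_0.\tag{S2}$$

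The transform $\mathcal FK_1=\pi/\sin\pi z$ never vanishes. For $L=2$, (S2) holds with $\theta_a=0$.

*Step 3: the required $k$.* Rotating the path of integration extends $s\hat g(s)$, as a function of $v=\log s$, to the strip $|\operatorname{Im}v|\le\pi/2+\theta'$. There $|s\hat g(s)|\le Cc_\theta e^{-|\operatorname{Re}v|/4}$. On the same strip, $B(s)=s^{1/8}/(1+s^{1/8})$ has modulus comparable to $\min(|s|^{1/8},1)$. For small $c_\theta$ we may therefore define $k=(B+s\hat g)^{-1}-1$, and

$$N(v):=s^{1/8}k(s)-1=-\frac{s^{1/8}\,s\hat g}{B(B+s\hat g)}$$

satisfies $|N(v)|\le Cc_\theta e^{-|\operatorname{Re}v|/8}$. Shifting the contour gives $|\mathcal FN(\nu)|\le Cc_\theta e^{-(\pi/2+\theta')|\nu|}$.

*Step 4: positive weights.* Define $q_1$ and $q_2$ by

$$\mathcal Fq_1=1_{\{|\nu|\le\nu_0\}}\frac{\mathcal FN}{\mathcal FK_1},\qquad \mathcal Fq_2=1_{\{|\nu|>\nu_0\}}\frac{\mathcal FN}{\mathcal FK_2}.$$

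By (S2), both transforms have $L^1$ norm at most $Cc_\theta$. So the $q_i$ are real and continuous, $|q_i|\le Cc_\theta$, and $N=K_1*q_1+K_2*q_2$. For small $c_\theta$, the functions $\bar q_i=q_i+(2\int K_i)^{-1}$ are positive, and

$$k(s)=\sum_{i=1}^2\int_0^\infty\kappa_i(s/\lambda)\,\lambda^{-1/8}\,\bar q_i(\log\lambda)\,\frac{d\lambda}\lambda,\qquad s>0.$$

Riemann sums for these integrals have the form (S1). They give networks whose transforms $s\hat h$ converge to $B+s\hat g$ for every $s>0$. By Proposition S1 and Montel's theorem, a subsequence of the responses converges to an element of $\mathcal H_L$. By dominated convergence, it has this limiting transform. Let $h_0$ be the element obtained for $g=0$. Uniqueness of Laplace transforms identifies the general element as $h_0+g$. ∎

**Remark S1.** For $0<\alpha<1$, the function $\alpha(h_0+g)$ is also in $\mathcal H_L$. To see this, divide all $w_m$ by $\alpha$ and add a type 1 module with $w=\alpha^{-1}-1$ and $\lambda\to\infty$. The lower bounds below therefore do not rely on cycles with an AF close to one.

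## S2 Theoretical analysis of the estimator

We parametrize responses by $h(t)=F'(t/T)$ with $F(0)=0$, and put

$$(\mathcal MF)_t=\int_0^tF'((t-s)/T)\,dE(s).$$

The mean of $G$ is $\mathcal MF+\delta Z$. Call $(F,\delta)$ *admissible* if $F'=\sum_j\beta_j\phi_j$ and

$$\delta^2+\|\beta\|^2\le2,\qquad \|\mathcal MF+\delta Z\|\le\sigma.$$

The reduction of minimax estimation to an extremal problem over such pairs follows Ibragimov and Has'minskii (1984) and Donoho (1994).

**Proposition S3.** *Let the errors have mean zero and covariance matrix $\sigma^2I$.*

*(i) Every analytic $f$ with $|f|\le1$ on $S$ equals $\sum_j\beta_j\phi_j$ with $\|\beta\|\le1$. Conversely, for $\theta<\pi/L$,*

$$\Big|\sum_j\beta_j\phi_j(z)\Big|\le C_\theta\|\beta\|(1+|\log|z||),\qquad z\in S_\theta.\tag{S3}$$

*(ii) For all $h\in\mathcal H_L$ and $|\delta|\le1$,*

$$\{\mathbb E(\hat\ell-\ell)^2\}^{1/2}\le\mathrm{SE}(\ell)\le\sup\{|\ell(F,\delta)|:(F,\delta)\text{ admissible}\}.$$

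*(iii) With $K=2+T\sup|E'|/\sigma$, we have $\sum_t\mathrm{SE}(\mathbb EG_t)^2\le C_L\sigma^2\log^2(TK)$.*

*Proof.* (i) The map $\varphi$ takes $S$ conformally onto the unit disc. Write $\phi_j=\Omega(\varphi)\varphi^j$. The function $1/\Omega$ belongs to the Hardy space $H^1$. Since $|1-e^{i\pi u}|\ge2u$ for $u\in[0,1]$, the mean of $|\Omega|^{-2}$ on the circle is at most

$$4\int_0^1\frac{du}{2u(3-\log2u)^2}=\frac2{3-\log2}<1.$$

Thus $f/\Omega$ has $H^2$ norm at most one, and its Taylor coefficients give $\beta$. For (S3), apply the Cauchy–Schwarz inequality. With $\zeta=z^{L/2}$, use $1-\varphi^2=4\zeta/(1+\zeta)^2$ and $1-|\varphi|^2=|1-\varphi^2|\cos(\arg\zeta)$.

(ii) By (i) and Proposition S1, the true $\vartheta=(\delta,\beta)$ has $\|\vartheta\|^2\le2$. With $v=\sigma^{-2}X\Sigma\ell$,

$$\hat\ell-\ell=v'u-\tfrac12\ell'\Sigma\vartheta,\qquad \sigma^2\|v\|^2+\tfrac12\|\Sigma\ell\|^2=\mathrm{SE}(\ell)^2.\tag{S4}$$

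The squared bias is at most $\frac12\|\Sigma\ell\|^2$, which proves the first inequality. The second follows from $\mathrm{SE}(\ell)=\sup\{\ell'\vartheta:\vartheta'\Sigma^{-1}\vartheta\le1\}$. The coverage claim in the main text follows from (S4), the Cauchy–Schwarz inequality and $\sqrt{1+1.96^2}<2.21$.

(iii) We use a low-rank approximation, as Hazan et al. (2017) do for symmetric systems. Let $\epsilon=1/(TK^2)$. Cover $[\epsilon,1]$ by $O(\log(1/\epsilon))$ intervals $[a,(1+c_L)a]$, with $c_L$ small. On each, replace $F'$ by a Taylor polynomial of degree $\lceil\log_2(1/\epsilon)\rceil$. On $[0,\epsilon]$, replace it by zero. By (S3) and Cauchy's estimate, the $L^1$ error is at most $C\|\beta\|\sqrt\epsilon$.

Each row of $X$ changes by at most $C\sigma K\sqrt\epsilon$ in norm. So $X$ is within Hilbert–Schmidt distance $C\sigma$ of an operator of rank $O(\log^2(1/\epsilon))$. If $\lambda_i$ are the singular values of $X$, the sum to be bounded is $\operatorname{tr}(X\Sigma X')\le\sum_i\min(\sigma^2,2\lambda_i^2)$, and the claim follows. ∎

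For the lower bounds, fix $\theta\in(\pi/L,\pi)$ and put, for $F$ analytic on $S_\theta$,

$$[F]_\Lambda=\sup_{z\in S_\theta}|F'(z)|\max(|z|/\Lambda,\Lambda/|z|)^{1/4}.$$

A sequence $(F,\delta)$ indexed by $T$ is a *hard direction* if $\delta\to0$, if $[F]_\Lambda\to0$ for some such $\theta$ and some $\Lambda=\Lambda_T$, and if $m=\mathcal MF+\delta Z$ has $\|m\|\le\sigma$ for large $T$. It is *slowly varying* if also $\|\Delta m\|\to0$, where $m$ is extended by zeros on both sides.

**Proposition S4.** *(i) For every hard direction, $\mathcal R_T(\ell)\ge(1-o(1))|\ell(F,\delta)|$.*

*(ii) Suppose that for each $\epsilon>0$ some slowly varying hard direction has $\ell(F,\delta)\ge(1-\epsilon)\mathrm{SE}(\ell)$ for large $T$. Let $u_t=\sum_{k\ge0}a_k\varepsilon_{t-k}$, where the $\varepsilon_t$ are iid with mean zero and variance one, $\sum|a_k|<\infty$ and $(\sum a_k)^2=\sigma^2$. Then, uniformly in $h$ and $\delta$,*

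$$(\hat\ell-\ell)/\mathrm{SE}(\ell)\overset d\to N(0,1).\tag{S5}$$

*Proof.* (i) By Proposition S2, the parameters $\big(h_0(t/(\Lambda T))+wF'(t/T),\,w\delta\big)$ belong to the model for $|w|\le w_T$, where $w_T\to\infty$. The Fisher information for $w$ is $\|m\|^2/\sigma^2\le1$. The van Trees inequality with a squared-cosine prior (Gill and Levit, 1995) bounds the minimax mean squared error for $w$ below by $(1+\pi^2/w_T^2)^{-1}$. The target is affine in $w$ with slope $\ell(F,\delta)$.

(ii) By Proposition S3(i), the coefficient vector of a hard direction tends to zero in norm. Hence (S4) gives $v'm\ge(1-\epsilon-o(1))\mathrm{SE}(\ell)$. The vectors $\bar v=\sigma v/\mathrm{SE}(\ell)$ and $m/\sigma$ have norm at most one, so $\|\bar v-m/\sigma\|^2\le2\epsilon+o(1)$. As $\epsilon$ is arbitrary, $\|\bar v\|\to1$ and $\|\Delta\bar v\|\to0$.

The first limit and (S4) make the bias $o(\mathrm{SE}(\ell))$ uniformly. The second gives

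$$\Big\|\sum_ka_k(\bar v_{\cdot+k}-\bar v)\Big\|\le\sum_k|a_k|\min(k\|\Delta\bar v\|,2)\to0,$$

so $\bar v'u=(\sum_ka_k)\bar v'\varepsilon+o_p(1)$. Since $\max_t\bar v_t^2\le2\|\bar v\|\|\Delta\bar v\|\to0$, Lindeberg's theorem applies. ∎

## S3 Approximation results

### S3.1 A change of time

For $0<p<2$, let $r_p(y)=(\cosh y)^{-p}$. This function maps the strip $|\operatorname{Im}y|<\pi/2$ onto $S_{p\pi/2}$, identifying only $y$ with $-y$. On $|\operatorname{Im}y|\le\eta<\pi/2$ it satisfies $|\arg r_p|\le p\eta$ and $|r_p|\le C_\eta e^{-p|\operatorname{Re}y|}$. It maps $[0,\infty)$ onto $(0,1]$, with

$$|r_p'(y)|=\rho_p(r):=pr\tanh y=pr\sqrt{1-r^{2/p}}.$$

For $z=r_{2/L}(y)$, set $\gamma(z)=1-\frac2\pi|\operatorname{Im}y|$. This function is continuous on $S$, equals 1 on $(0,1]$, and agrees with (9) on $(1,\infty)$. The critical frequency is

$$\omega_T=\frac3\pi\log T,\qquad\text{so that}\quad e^{-\pi\omega_T/2}=T^{-3/2}.$$

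We regard an even function $U(y)$ as a radial function on $\mathbb R^d$, with $d=1$ unless stated otherwise. Let $\Pi_\omega$ remove the Fourier frequencies of modulus above $\omega$. To evaluate at a point $y_0>0$ we take $d=1$, and at $y_0=0$ we take $d=2$. The respective kernels are

$$P(y)=\frac2\pi\int_0^\omega\cos(\nu y)\cos(\nu y_0)\,d\nu,\qquad P(y)=\int_0^\omega J_0(\nu y)\,\nu\,d\nu,\tag{S6}$$

where $J_0$ is the Bessel function. Fourier inversion and Plancherel's identity give

$$\Pi_\omega U(y_0)=\int_0^\infty UP\,y^{d-1}dy,\qquad\int_0^\infty P^2y^{d-1}dy=P(y_0).\tag{S7}$$

Here $P(y_0)\sim\omega/\pi$ for $d=1$ and $P(0)=\omega^2/2$ for $d=2$. At any other fixed $y\ge0$, $P(y)=o(P(y_0))$. With $p=2/L$, formula (8) reads $V_T(c)=\omega_T/(\pi\rho_p(c))$ for $c<1$ and $V_T(1)=\omega_T^2/(2p)$.

We need two kinds of analytic weights. Upper bounds use $p=2/L$ and a polynomial $\chi$ with

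$$\chi(0)=0,\qquad\chi^2y^{d-1}\le\rho_p.\tag{S8}$$

For $d=1$, Weierstrass's theorem gives such polynomials, divisible by $r(1-r)$, with $\chi^2\to\rho_p$ pointwise. For $d=2$, take $\chi=\sqrt p\,r^L$ and use $\tanh y\ge y/\cosh y$.

Lower bounds use $p\in(2/L,2)$ and

$$\psi(z)=\Big(\frac z{1+z}\Big)^{5/4}Q\Big(\frac z{1+z}\Big),\qquad\psi^2\rho_p\le y^{d-1},\tag{S9}$$

where $Q$ is a polynomial that is positive on $[0,1/2]$. For $d=1$ and any $\epsilon>0$, Weierstrass's theorem lets us arrange $\rho_p\le\psi^{-2}\le\rho_p+\epsilon r^{-5/2}$ on $(0,1]$. For $d=2$, take $\psi=p^{-1/2}(2r/(1+r))^{5/4}$.

### S3.2 Analytic and non-analytic signals

Call a family of analytic functions on $S$ *regular* if it is uniformly bounded on each bounded part of each $S_\theta$ with $\theta<\pi/L$. By (S3), the functions $F$ and $F+\delta z^2$ from admissible pairs form regular families.

**Proposition S5.** *Let $p=2/L$. The following statements hold uniformly over a regular family.*

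*(i) Let $U=(\chi F)\circ r_p$, with $\chi$ as in (S8), and let $\omega=(1+\epsilon)\omega_T$. Then $U-\Pi_\omega U=o(T^{-3/2})$ in $L^2(\mathbb R^d)$ and in $L^\infty(\mathbb R^d)$.*

*(ii) If $\|F\|_2\le(K+o(1))T^{-3/2}$ and $0<c\le1$, then $|F(c)|\le(K+o(1))T^{-3/2}V_T(c)^{1/2}$.*

*(iii) If $\|F\|_2\le T^{-3/2+o(1)}$, then $|F(z)|\le T^{-\frac32\gamma(z)+o(1)}$, locally uniformly on $S$.*

*Proof.* The function $U$ is even and analytic on the strip, and it decays exponentially on every substrip. Shifting the contour gives

$$|\mathcal FU(\nu)|\le C_\eta e^{-\eta|\nu|}\quad\text{for every }\eta<\pi/2.\tag{S10}$$

For $d=2$, rotate $\nu$ onto the first axis and use $|\operatorname{Im}\sqrt{(y_1+i\eta)^2+y_2^2}|\le\eta$. This proves (i).

For (ii), let $r_p(y_0)=c$. By (i), (S7) and (S8),

$$|\chi(c)F(c)|\le P(y_0)^{1/2}\|F\|_2+o(T^{-3/2}).$$

Let $\epsilon\to0$ and, when $c<1$, let $\chi(c)^2\to\rho_p(c)$.

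For (iii), take $d=2$, so that $\chi$ has no zero in $S$. Split the Fourier inversion integral for $U(y)$ at $|\nu|=\omega_T$. With $v=|\operatorname{Im}y|<\eta$, this gives

$$|U(y)|\le C\omega_Te^{v\omega_T}\big(\|F\|_2+C_\eta e^{-\eta\omega_T}\big).$$

Let $\eta\to\pi/2$. ∎

**Proposition S6.** *Let $2/L<p<2$ and $\pi/L<\theta<p\pi/2$. Let $P$ be even, entire and real on $\mathbb R$, with $|P(y)|\le Me^{\omega|\operatorname{Im}y|}$ for some large $\omega$. Define $F_P$ on $S_{p\pi/2}$ by $F_P(r_p(y))=\psi(r_p(y))P(y)$. Then $F_P(0)=F_P'(0)=0$, and*

$$[F_P]_1\le C\sup_{|\operatorname{Im}y|<\pi/2}|P(y)|,\qquad\int_0^1|F_P''|\le CM\omega^4.$$

*Proof.* The function is well defined and analytic because $P$ is even. We have $|\psi(z)|\le C\min(|z|^{5/4},1)$. Cauchy's estimate on discs of radius proportional to $|z|$ gives the first bound and the values at zero.

Now consider the disc of radius $r/\omega^2$ about $r\in(0,1]$. Writing $y=u+iv$, we have there $\cosh u\cos v\ge1-C\omega^{-2}$ and $|\tanh u\tan v|\le C\omega^{-2}$. The first inequality gives $|v|\le C/\omega$ if $|u|\le1/\omega$, and the second gives it otherwise. Thus $|F_P|\le CMr^{5/4}$ on the disc, and $|F_P''(r)|\le CM\omega^4r^{-3/4}$. ∎

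For a function $g$ on $[0,1]$, define its high-frequency energy by

$$\mathcal E_\omega(g)=\int_0^\infty|(1-\Pi_\omega)(g\circ r_p)|^2dy=\frac2\pi\int_\omega^\infty\Big(\int_0^\infty g(r_p(y))\cos(\nu y)\,dy\Big)^2d\nu.$$

This energy measures how much of $g$ a carbon cycle cannot imitate. Proposition S5(i) and (S8) give, for $F$ in a regular family and $\omega=(1+\epsilon)\omega_T$,

$$\|F-g\|_2\ge\mathcal E_\omega(\chi g)^{1/2}-o(T^{-3/2}).\tag{S11}$$

In the other direction, (S9) gives, for any $\omega$,

$$\|F_P-g\|_2\le\mathcal E_\omega(g/\psi)^{1/2},\qquad P=\Pi_\omega\{(g/\psi)\circ r_p\}.\tag{S12}$$

This $P$ satisfies Proposition S6 with $M=\omega\int_0^\infty|(g/\psi)\circ r_p|\,dy$.

**Proposition S7.** *Let $\chi$ be a polynomial, or $\chi=1/\psi$.*

*(i) Let $W$ be a standard Brownian motion and $Y(r)=rW(r)-2\int_0^rW$. As $\omega\to\infty$,*

$$\omega\,\mathcal E_\omega(\chi Y)\overset p\to\frac1\pi\int_0^1r^2\chi(r)^2dr.$$

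*(ii) Let $g$ be continuous, piecewise polynomial with finitely many pieces, and equal to $r^2$ near zero. If $g'$ jumps at some point of $(0,1)$ where $\chi\ne0$, then $\mathcal E_\omega(\chi g)\asymp\omega^{-3}$.*

*Proof.* In both cases $|\chi|+r|\chi'|+r^2|\chi''|\le Cr^{-5/4}$ on $(0,1]$.

(i) Let $y(r)$ be the inverse of $r_p$. Almost surely, $W(r)=O(r^{3/8})$ and $Y(r)=O(r^{11/8})$ at zero. Since $dY=r\,dW-W\,dr$, integration by parts writes the cosine transform as

$$\frac1\nu\int_0^1\sin(\nu y(r))\,r\chi\,dW+\frac1\nu\int_0^\infty\sin(\nu y)\,(\chi'Y-\chi W)\rho_p\,dy.$$

The function $(\chi'Y-\chi W)\rho_p$ is $O(r^{1/8})$, so it lies in $L^2(dy)$. By Plancherel's identity, the second term has energy $O_p(\omega^{-2})$.

Call the stochastic integral $\Xi(\nu)$. It is a centered Gaussian process with covariance $\frac12\{k(\nu-\nu')-k(\nu+\nu')\}$, where $k(\nu)=\int_0^1r^2\chi^2\cos(\nu y(r))\,dr$. By the Riemann–Lebesgue lemma, $k(\nu)\to0$ at infinity. Dominated convergence shows that

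$$\omega\int_\omega^\infty\Xi(\nu)^2\nu^{-2}d\nu=\int_1^\infty\Xi(\omega u)^2u^{-2}du$$

has mean tending to $k(0)/2$ and variance tending to zero. Multiplying by $2/\pi$ proves (i).

(ii) Two integrations by parts write the cosine transform as $\nu^{-2}\{\sum_ia_i\cos(\nu y_i)+o(1)\}$. The $y_i>0$ are the distinct images of the knots, and some $a_i$ is nonzero. The squared sum has long-run average $\frac12\sum_ia_i^2>0$, which gives the claim. ∎

### S3.3 Irregular emissions

Consider emissions of the form

$$E_t=\sum_{j=0}^Jb_j(t-\lfloor\tau_jT\rfloor)_++x_t,\qquad x_0=0,\quad\max_{t\le T}|x_t|\le T^{2/3}.\tag{E}$$

Here $0=\tau_0<\dots<\tau_J$, $b_0=b>0$ and $b_j\ne0$ are fixed. The trend is $e(r)=\sum_jb_j(r-\tau_j)_+$. A *break* is a knot $\tau_j\in(0,1)$.

Sequences are zero for $t\le0$. For a function $g$, let $\mathbf g$ be the vector with entries $Tg(t/T)$. Define $(Da)_t=\sum_jb_ja_{t-\lfloor\tau_jT\rfloor}$ on $\mathbb R^T$. The operator $D-bI$ is nilpotent of bounded order, so $\|D\|$ and $\|D^{-1}\|$ are bounded. Without breaks, $D=bI$.

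Two elementary facts handle the lower bounds. If $F(0)=F'(0)=0$, integration by parts gives

$$\|\mathcal MF-D\mathbf F\|\le T^{7/6}\int_0^1|F''|.\tag{S13}$$

If $g(0)=0$ and $g$ is Hölder-$\frac14$ with constant at most $T^{-3/2+o(1)}$, then

$$\|\mathbf g\|=T^{3/2}\|g\|_2+o(1),\qquad\|\Delta\mathbf g\|=o(1).\tag{S14}$$

The upper bounds need more, because fast reservoirs can respond more strongly to $x_t$ than to the trend. Let $A$ be the backward moving average of length $n=\lceil T^{9/10}\rceil$, acting on sequences and on functions. With $H(t)=TF(t/T)$, define

$$\tilde H=A^{32}H,\qquad\tilde F(z)=T^{-1}\tilde H\big(33n+(T-33n)z\big).$$

**Proposition S8.** *Assume (E). Let $F$ range over a regular family of functions that are absolutely continuous on $[0,1]$, with $F(0)=0$. Then the functions $\tilde F$ form a regular family, and the following statements hold uniformly.*

*(i) Let $g$ be Hölder-$\frac14$ with constant $\Gamma$ and $g(0)=0$. Put $K=\|A(\mathcal MF-D\mathbf g)\|$. Then*

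$$\|\tilde F-g\|_2\le\{(1+o(1))\|D^{-1}\|K+o(1)\}\,T^{-3/2}+C\Gamma T^{-1/40}.$$

*(ii) If $\|\tilde F\|_2\le T^{-3/2+o(1)}$, then $F(c)=\tilde F(c)+O(T^{-\frac32\gamma(c)-\frac1{20}})$ for each $c>0$.*

*Proof.* The function $\tilde F(z)$ is an average of terms $F(a+a'z)$ with $a,a'\in(0,1]$, which proves regularity.

(i) Summation by parts gives $(\mathcal MF)_t=\sum_{s\le t}H(t-s+1)\Delta^2E_s$. Thus $m:=\mathcal MF=DH+NH$, where $N$ is causal convolution with $(\Delta^2x_{k+1})_{k\ge0}$. The operators $A$, $D$ and $N$ commute, and $\|A\|\le1$. Since $(A\Delta x)_t=(x_t-x_{t-n})/n$, the kernel of $A^2N$ is bounded by $4T^{2/3}/n^2$. Hence $\|A^2N\|\le4T^{-2/15}$. For every $k\ge0$,

$$A^{k+2}H=D^{-1}A^{k+2}m-D^{-1}(A^2N)A^kH.\tag{S15}$$

Start from $\|H\|\le CT^{3/2}$. Fifteen applications of (S15) give

$$\|A^{30}H\|\le C\|Am\|+CT^{-1/2}\le C(K+\Gamma T^{3/2}+1).$$

Also $\|A^{32}\mathbf g-\mathbf g\|\le C\Gamma T^{3/2}(n/T)^{1/4}$. One more application of (S15) therefore yields

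$$\|\tilde H-\mathbf g\|\le(1+o(1))\|D^{-1}\|K+o(1)+C\Gamma T^{3/2-1/40}.\tag{S16}$$

It remains to replace the sum by an integral. Divide $(33n,T]$ into blocks of integer length between $T^{1/2}$ and $3T^{1/2}$. Cauchy's estimate gives $|\tilde H^{(5)}|\le CTn^{-5}$ there. So on each block, $\tilde H(t)-Tg(t/T)$ is within $C(T^{-1}+\Gamma T^{7/8})$ of a polynomial of degree at most four. Uniformly over such polynomials, the integral of the square over the block is $1+o(1)$ times the corresponding sum. Hence (S16) also bounds the norm in $L^2[33n,T]$. Finally, substitute $t=33n+(T-33n)r$ and use $|g(t/T)-g(r)|\le C\Gamma T^{-1/40}$.

(ii) With $\mathcal B=1-A^{32}$, we have

$$H=\tilde H+\sum_{k=1}^{19}\mathcal B^k\tilde H+\mathcal B^{20}H,\qquad|\mathcal B^kf(t)|\le(32n)^k\sup_{[t-32kn,\,t]}|f^{(k)}|.$$

Evaluate at $t=cT$ and divide by $T$. The last term is $O((n/T)^{20})=O(T^{-2})$. By Proposition S5(iii) and Cauchy's estimate, the first 19 derivatives of $\tilde F$ are $O(T^{-\frac32\gamma(c)+\frac1{20}})$ on a fixed neighborhood of $c$. The middle terms, and the shift in the argument of $\tilde F$, each gain a factor $O(n/T)=O(T^{-1/10})$. ∎

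## S4 The weakening of the sinks

We say that emissions follow a *random walk with drift* if $E_t=bt+x_t$ and, for some $\sigma_x,\eta>0$ and standard Brownian motions $W=W_T$,

$$\sup_{s\le T}|x(s)-\sigma_x\sqrt T\,W(s/T)|=O_p(T^{1/2-\eta}).\tag{W}$$

The errors are independent of $(x,W)$. For centered iid increments with a finite fourth moment, the approximation error can be made $o(T^{1/4})$ almost surely (Komlós et al., 1976). Adding an intercept for $t\ge1$ preserves (W). Under (W), condition (E) holds with probability tending to one, and asymptotic statements are meant in probability.

**Theorem S1.** *In model (1), the following statements hold for both $\mathcal R_T(\delta)$ and $\mathrm{SE}(\delta)$.*

*(i) If $E_t=bt$, they equal $(\log T)^{-2/L+o(1)}$.*

*(ii) If $E(s)=Te(s/T)$ for a nonzero real exponential polynomial $e$ with $e(0)=0$, they equal $T^{-o(1)}$.*

*(iii) Under (W), they equal*

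$$(1+o_p(1))\,\frac\sigma{\sigma_x}\Big(\frac{3L}{2I_L}\Big)^{1/2}\frac{\sqrt{\log T}}T,$$

*and the Gaussian limit (S5) holds for $\hat\delta$.*

*(iv) Under (E) with at least one break, they are of exact order $(\log T/T)^{3/2}$.*

*Proof.* By Propositions S3 and S4, it suffices to bound $|\delta|$ over admissible pairs and to construct hard directions. For an admissible pair, write $\Phi(z)=F(z)+\delta z^2$.

We first construct a function that imitates $r^2$. Fix $p\in(2/L,2)$, put $\Lambda=(3\log T)^p$, and define $F_0(0)=0$ and

$$F_0'(z)=2z\big\{1-\exp(-(\Lambda/z)^{1/p})\big\}^4.$$

On $S_{p\pi/2}$ we have $\operatorname{Re}(\Lambda/z)^{1/p}>0$, so $|F_0'(z)|\le32|z|\min(1,|\Lambda/z|^2)$. On $(0,1]$ we have $|F_0'(r)-2r|\le8T^{-3}$. Under (E), the total variation of $E$ is $O(T^{5/3})$. Therefore

$$[F_0]_\Lambda\le32\Lambda,\qquad[F_0]_1\le32\Lambda^{5/4},\qquad\|\mathcal M(F_0-r^2)\|\to0.\tag{S17}$$

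Without breaks, direct integration gives

$$Z_t-(\mathcal Mr^2)_t=\frac tTx_t-\frac2T\int_0^tx(s)\,ds.\tag{S18}$$

*(i)* By (S17) and (S18), $(-\delta F_0,\delta)$ is a hard direction whenever $\delta=o((\log T)^{-p})$. Letting $p\downarrow2/L$ gives the lower bound.

An admissible pair has $|\Phi(t/T)|\le\sigma/(bT)$ for every $t$. By (S3), $\Phi$ is uniformly Hölder-$\frac12$, so $|\Phi|\le CT^{-1/2}$ on $[0,1]$. Fix $0<q'<q<2/L$ and put $R=(\log T)^{q'}$. By (S3), the function $\Psi(z)=\Phi(z)/(1+z/R)^2$ is bounded on $S_{q\pi/2}$ by

$$M=C(R\log R+|\delta|R^2).$$

In this sector slit along $(0,1]$, the harmonic measure of the slit at $R$ is $\frac2\pi\arcsin(R^{-1/q})$, as the map $r_q$ shows. Since $R^{-1/q}\log T\to\infty$, the two-constants theorem gives $|\Psi(R)|=o(M)$. But $4|\Psi(R)|\ge|\delta|R^2-CR\log R$. Hence $|\delta|\le C(\log R)/R$. Let $q'\uparrow2/L$.

*(ii)* The Laplace transform $\hat e$ is rational. So $-s^{-1}\frac d{ds}\log\hat e(s)$ is rational and $O(s^{-2})$. It is the transform of an exponential polynomial $f_*$ with $f_*(0)=0$ and $(f_**e')(r)=re(r)$. Its primitive $F_*$ is entire, is $O(z^2)$ at zero, and satisfies $\mathcal MF_*=Z$.

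Take $Q=1$ in $\psi$; the inequality in (S9) is not needed here. The function $U=(F_*/\psi)\circ r_p$ is analytic on the strip and decays exponentially on substrips, so it satisfies (S10). Thus $P=\Pi_{2\omega_T}U$ is bounded by $T^{o(1)}$ on the strip and differs from $U$ by $O(T^{-2})$ on $\mathbb R$. It follows that $[F_P]_1\le T^{o(1)}$. Integration by parts gives

$$\|\mathcal M(F_P-F_*)\|\le CT^{3/2}\sup_{[0,1]}|F_P-F_*|\to0.$$

Hence $(-\delta F_P,\delta)$ is a hard direction for $\delta=T^{-\epsilon}$ and any $\epsilon>0$. The upper bound is $\mathrm{SE}(\delta)\le\sqrt2$.

*(iii)* By (W), the right side of (S18) equals $\sigma_x\sqrt T\,Y(t/T)+O_p(T^{1/2-\eta})$, uniformly in $t$. Put $\lambda=\delta\sigma_x/(b\sqrt T)$. Then, in norm,

$$\mathcal MF+\delta Z=\mathcal M(F+\delta r^2)+b\lambda\mathbf Y+O_p(|\lambda|T^{3/2-\eta}).\tag{S19}$$

For the upper bound, apply Proposition S8(i) to $\Phi$ and $g=-\lambda Y$. For some $\eta'>0$, uniformly over admissible pairs,

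$$\|\tilde\Phi+\lambda Y\|_2\le(\sigma/b+o(1))T^{-3/2}+O_p(|\lambda|T^{-\eta'}).\tag{S20}$$

By (S11) and Proposition S7(i), the left side is at least

$$(1-o_p(1))\,|\lambda|\Big(\frac{\int_0^1r^2\chi^2\,dr}{3(1+\epsilon)\log T}\Big)^{1/2}-o(T^{-3/2}).$$

This absorbs the last term of (S20). Let $\epsilon\to0$ and $\chi^2\to\rho_{2/L}$, and note that $\int_0^1r^2\rho_{2/L}\,dr=2I_L/L$. We obtain

$$|\lambda|\le(1+o_p(1))\,\frac\sigma{bT^{3/2}}\Big(\frac{3L\log T}{2I_L}\Big)^{1/2},\tag{S21}$$

which is the stated bound for $\delta$.

For the lower bound, take $p>2/L$ and $\omega=(1-\epsilon)\omega_T$. Let $P$ be given by (S12) with $g=Y$, and set

$$\lambda=\frac{(1-\epsilon)\sigma}{bT^{3/2}\,\mathcal E_\omega(Y/\psi)^{1/2}},\qquad\delta=\frac{\lambda b\sqrt T}{\sigma_x},\qquad F=-\lambda F_P-\delta F_0.$$

Proposition S7(i) gives $\lambda=O_p(T^{-3/2}\sqrt{\log T})$. Since $e^{\pi\omega/2}=T^{3(1-\epsilon)/2}$, Proposition S6 and (S17) give $[F]_1=o_p(1)$. By (S13), (S17) and (S19),

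$$\mathcal MF+\delta Z=b\lambda(\mathbf Y-\mathbf F_P)+o_p(1).$$

By (S12) and (S14), this vector has norm at most $(1-\epsilon)\sigma+o_p(1)$, and its differences have norm $o_p(1)$. So $(F,\delta)$ is a slowly varying hard direction. As $\epsilon\to0$ and $p\downarrow2/L$, our choice of $\psi$ gives $\int_0^1r^2\psi^{-2}dr\to2I_L/L$. Thus $\lambda$ attains (S21) up to a factor arbitrarily close to one. Proposition S4, applied conditionally on $(x,W)$ along almost surely convergent subsequences, gives the lower bound and the Gaussian limit.

*(iv)* Define $g$ recursively by $g=0$ on $(-\infty,0]$ and $\sum_jb_jg(r-\tau_j)=re(r)$ on $[0,1]$. This function is continuous and piecewise quadratic. It equals $r^2$ on $[0,\tau_1]$, and its derivative jumps by $b_1\tau_1/b\ne0$ at $\tau_1$. By (E), $\|Z-D\mathbf g\|=O(T^{7/6})$.

For an admissible pair, Proposition S8(i) gives

$$\|\tilde F+\delta g\|_2\le CT^{-3/2}+C|\delta|T^{-1/40}.\tag{S22}$$

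Choose $\chi$ with $\chi(\tau_1)\ne0$. By (S11) and Proposition S7(ii), the left side is at least $C^{-1}|\delta|(\log T)^{-3/2}-o(T^{-3/2})$. This proves the upper bound.

For the lower bound, take $P$ from (S12) with $\omega=\omega_T/2$. Put $\delta=a(\log T/T)^{3/2}$ and $F=-\delta F_P$. Then $[F]_1\to0$ by Proposition S6. By (S12)–(S14) and Proposition S7(ii),

$$\|\mathcal MF+\delta Z\|\le\delta\|D\|\,\|\mathbf g-\mathbf F_P\|+o(1)\le Ca+o(1).$$

For small $a>0$ this is a hard direction. ∎

**Remark S2.** The lower bounds also apply to tests. Multiplying a hard direction by any sequence that tends to zero gives two Gaussian laws, one with $\delta=0$, whose total variation distance tends to zero. For instance, let $E_t=bt$ and $\delta=(\log T)^{-2/L-\epsilon}$. No test of $\delta=0$ that is valid over $\mathcal H_L$ has worst-case asymptotic power above its level against this weakening.

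## S5 The time-varying airborne fraction

Under (E), the target (7) is $\mu(c)=\sum_{j:\tau_j<c}b_jF(c-\tau_j)$. When $\delta=0$ is known, we omit $Z$ from (3) and set $\delta=0$ in Section S2.

**Theorem S2.** *Assume (E). In (i)–(iii), $\delta=0$ is known and the target is $\mu(c)$. Each statement holds for both $\mathcal R_T$ and $\mathrm{SE}$.*

*(i) If $0<c\le1$ and there is no break, they equal $(1+o(1))\,\sigma T^{-3/2}V_T(c)^{1/2}$, and (S5) holds.*

*(ii) If $0<c\le1$ and there are breaks, they are of exact order $T^{-3/2}V_T(c)^{1/2}$.*

*(iii) If $c>1$, they equal $T^{-\frac32\gamma(c)+o(1)}$.*

*(iv) Let $\delta$ be unknown, let $0<c\le1$, and let the target be $\mu(c)+\delta ce(c)$. In cases (i), (iii) and (iv) of Theorem S1, they equal $T^{-3/2+o(1)}$.*

*Proof.* Let $(F,0)$ be admissible. Proposition S8(i) with $g=0$ gives

$$\|\tilde F\|_2\le(\|D^{-1}\|\sigma+o(1))T^{-3/2}.$$

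Apply Proposition S5(ii)–(iii) to $\tilde F$ at the points $c-\tau_j$, and transfer the bounds to $F$ by Proposition S8(ii). Since $\gamma$ is non-increasing on $(0,\infty)$, this proves the upper bounds in (i)–(iii). In case (i), $\mu(c)=bF(c)$ and $\|D^{-1}\|=1/b$, so the constant is as stated.

For the lower bounds, take $p>2/L$ and $\omega=(1-\epsilon)\omega_T$. If $c\le1$, let $r_p(y_0)=c$ and let $P$ be the kernel (S6). By (S7) and (S9), $\|F_P\|_2^2\le P(y_0)$. Put

$$F=\frac{(1-\epsilon)\sigma}{\|D\|\,T^{3/2}P(y_0)^{1/2}}\,F_P.$$

By Proposition S6, (S13) and (S14), $(F,0)$ is a hard direction, and it is slowly varying when $D=bI$. Since $P(y)=o(P(y_0))$ at every other fixed point,

$$\mu(c)=(1+o(1))\,bF(c)=(1+o(1))\,\frac{(1-\epsilon)\,b\,\sigma}{\|D\|\,T^{3/2}}\,\psi(c)P(y_0)^{1/2}.$$

This proves (ii). Without breaks, $\|D\|=b$. The limit of $\psi(c)^2P(y_0)/V_T(c)$ tends to one as $\epsilon\to0$ and $p\downarrow2/L$, so Proposition S4 proves (i).

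If $c>1$, take $P(y)=\cos(\omega y)$ and $F=aT^{-3/2}F_P$. For small $a>0$, this is a hard direction by the same three results. Put $v=\arccos(c^{-1/p})$, so that $r_p(iv)=c$. With $Q=1$ in $\psi$, we have $F(c)\asymp T^{-3/2}e^{\omega v}$. The terms $F(c-\tau_j)$ with $j\ge1$ are of smaller order. Letting $\epsilon\to0$ and $p\downarrow2/L$ proves (iii).

In (iv), the lower bound follows from (i) and (ii). Without breaks the target is $b\Phi(c)$, and admissible pairs satisfy $\|\tilde\Phi\|_2\le T^{-3/2+o(1)}$. For $E_t=bt$ this follows from Proposition S8(i), and under (W) it follows from (S20) and (S21). With breaks, (S22) and Theorem S1(iv) bound both $\|\tilde F\|_2$ and $|\delta|$ by $T^{-3/2+o(1)}$. In each case, Propositions S5(iii) and S8(ii) complete the proof. ∎
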